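# The Optimal Convergence Rate of Model Order Reduction for One-Dimensional Polynomial Reaction–Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how accurately a model of order $r$ can reproduce the input-output map of the Chafee–Infante equation. More generally, we treat scalar reaction–diffusion equations on an interval with a dissipative polynomial nonlinearity, a Dirichlet input at one end, and a point output at the other, insulated, end. On a finite time horizon, and for inputs with a prescribed bound on their total variation, the smallest worst-case error is $\exp(-(2\pi+o(1))\sqrt r)$. The lower bound holds for every model whose state depends continuously on the input. The rate is attained by an explicit interpolatory Petrov–Galerkin projection with a filtered output, which preserves the polynomial degree and needs no smallness of the input. The constant $2\pi$ does not depend on the nonlinearity. Yet the rate is caused by the nonlinearity, since the linearized equation can be reduced with error $\exp(-cr/\log r)$. For inputs that are only bounded in amplitude, we determine the optimal order asymptotically up to a factor of two.

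**Keywords.** Model order reduction, interpolation, polynomial dynamical systems, Chafee–Infante equation, error bounds, Hankel operators.

**AMS subject classifications.** 35K57, 41A20, 41A46, 93B11, 93C10, 93C20

## 1. Introduction

Model order reduction (MOR) replaces a partial differential equation, or a fine discretization of it, by a small system with nearly the same input-output behavior. For linear systems, the Hankel singular values tell us how small this system can be [1, 10]. For nonlinear systems there is no comparable yardstick, and methods are usually judged against one another on benchmark problems.

In this paper, we consider the family containing one of the most widely used benchmarks:

$$
\begin{aligned}
&v_t=v_{xx}+f(v),\qquad 0<x<1,\quad 0<t\le T,\\
&v(0,t)=u(t),\qquad v_x(1,t)=0,\qquad v(x,0)=0,\qquad y(t)=v(1,t),
\end{aligned}\tag{1.1}
$$

where $T<\infty$ and $f$ is a real polynomial of the form

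$$
f(v)=\sum_{\xi=1}^d f_\xi v^\xi,\qquad d\ge3\text{ odd},\qquad f_d<0. \tag{1.2}
$$

The Chafee–Infante equation is the case $f(v)=v-v^3$. For an arbitrary $R>0$, we use the input classes

$$
\mathcal U_0=\{u:\|u\|_\infty\le R\},\qquad \mathcal U_1=\{u:\operatorname{Var}(u)\le R\}\subset\mathcal U_0,
$$

where the total variation includes the initial jump from zero. A structure-preserving reduced-order system has the form

$$
\hat E\dot{\hat x}=\hat A\hat x+\sum_{\xi=2}^d\hat H_\xi\hat x^{\otimes\xi}+\hat Bu,\qquad \hat x(0)=0,\qquad \hat y=\hat C\hat x. \tag{1.3}
$$

We compare such systems with a much larger class. A *model of order $r$* is any map $u\mapsto\hat y$ that has, for each $t$, a state $\hat x(t)\in\mathbb R^r$ with the following two properties. The state is a continuous function of $u|_{[0,t)}$ in the supremum norm, and $\hat y|_{[t,T]}$ is determined by $\hat x(t)$ and $u|_{[t,T]}$. Well-posed quadratic-bilinear systems, models on nonlinear manifolds and neural differential equations all qualify. We set

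$$
E_r(\mathcal U_\alpha)=\inf_{\text{models of order }r}\ \sup_{u\in\mathcal U_\alpha}\ \sup_{0\le t\le T}|y(t)-\hat y(t)|.
$$

Input-independent methods for (1.1) fall into two groups. The first rewrites the equation as a quadratic-bilinear system and reduces that system, see, e.g., [2, 4, 11]. The second, introduced by Benner and Goyal [3] and extended in [12], keeps the polynomial structure and interpolates only the leading kernels of the Volterra series. The experiments in [3] show high accuracy for large inputs, but no error bound is given, and the choice of interpolation points is left open.

On the theoretical side, decay rates for Hankel singular values are known for linear parabolic systems [16], as is the relation of these values to Kolmogorov widths [20]. Width estimates under nonlinear maps are given in [5, 21]. Recently, Redmann [17] obtained Gramian-based error bounds for quadratic-bilinear systems, under conditions that restrict the size of the input. To our knowledge, the optimal input-output rate, with its constant, has not been determined for a nonlinear partial differential equation.

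We prove that, for all $f$ as in (1.2) and all $R,T>0$,

$$
E_r(\mathcal U_1)=e^{-(2\pi+o(1))\sqrt r},\qquad
e^{-(2\pi+o(1))\sqrt r}\le E_r(\mathcal U_0)\le e^{-(\sqrt2\,\pi-o(1))\sqrt r}, \tag{1.4}
$$

where the $o(1)$ terms depend on $f,R,T$. Both upper bounds are attained by systems of the form (1.3), with explicit projection spaces that do not depend on $f$, $R$ or $T$. Hence, on $\mathcal U_1$, no other model structure improves on the exponent reached by interpolation. For linear $f$, in contrast, $E_r(\mathcal U_0)\le Ce^{-cr/\log r}$.

The proof explains this difference. A rapid change of the input creates a boundary layer at $x=0$, which is almost invisible at $x=1$ in the linear equation. The leading nonlinear kernel couples the layers created by past and future inputs, so a model has to store them. This kernel alone forces the constant $2\pi$, and the upper bound shows that all the remaining kernels do not change it.

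The paper is organized as follows. Section 2 collects the analytic tools. In Section 3, we construct the reduced-order systems, and in Section 4, we bound their error. Section 5 contains the lower bound and the comparison with the linear case. We close with a summary and open questions.

We use the following notation:

- $w(x)=\sin(\pi x/2)$ and $\lambda_j=(j-\frac12)\pi$.
- $(h,\chi)=\int_0^1h\chi\,dx$ and $(h,\chi)_w=(h,w\chi)$ are bilinear, and $\|h\|_w^2=(h,\bar h)_w$. The symbol $*$ denotes convolution in time.
- $\delta\in(0,1/20]$ is fixed and is sent to zero at the end. The positive constants $C,c$ may depend on $f,R,T,\delta$, whereas $C_*$ does not depend on $\delta$. None of them depends on $r$ or $u$.
- $A\lesssim B$ means $A\le Ce^{C_*\delta\sqrt r}B$ for all large $r$. In particular, it absorbs powers of $r$.

## 2. Holomorphic Extension and Exponential Sums

In this section, we extend the state and the adjoint state to complex $x$. Holomorphic function spaces for the heat equation are central to the study of its reachable states, see [8, 9]. For large inputs we shrink the domain of analyticity, in the spirit of [13].

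### 2.1. Extension of the state

Consider the convex hexagons

$$
D(\theta,\eta)=\{z:|\operatorname{Im}z|<\min(\eta,\ \tan\theta\operatorname{Re}z,\ \tan\theta\,(2-\operatorname{Re}z))\}.
$$

We put $D=D(\frac\pi4-3\delta,\eta)$ and $D'=D(\frac\pi4-2\delta,2\eta)$, where $\eta\le\delta$ is fixed in Lemma 2.2. Let $X_j$ be the space of holomorphic functions on $D$ that are *symmetric*, i.e., $\psi(2-z)=\psi(z)$, and have finite norm $\|\psi\|_j=\sum_{i\le j}\sup_D|\psi^{(i)}|$. On $D'$ we write $X_j'$ and $\|\cdot\|_j'$.

On $D$, the weight $|w(z)|$ is comparable to $\min(|z|,|2-z|)$. The formula $\psi(z)-\psi(0)=z\int_0^1\psi'(sz)\,ds$ and Cauchy's estimate therefore give

$$
\|\psi/w\|_j\le C\|\psi\|_{j+1}\ \text{ if }\psi(0)=0,\qquad \sup_D|w\psi^{(j+1)}|\le C\|\psi\|_j'. \tag{2.1}
$$

Put $g(v)=f(v)+v$. We understand (1.1) in the mild form

$$
v=p*u+S*g(v), \tag{2.2}
$$

where $S$ is the semigroup of $\partial_x^2-1$ with homogeneous boundary conditions and $p$ is the boundary impulse response. With $\mu=\max(0,\sup f')$, the maximum principle yields $|v|\le Re^{\mu T}$.

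The Laplace transforms of $p$ and $S$ at $k^2-1$ are

$$
\varphi_k(x)=\frac{\cosh k(1-x)}{\cosh k},\qquad R_k=(k^2-\partial_x^2)^{-1}.
$$

For $0<\sigma\le\delta$, let $\Gamma_\sigma$ be the boundary of $\{|k|\ge\frac12,\ |\arg k|\le\frac\pi4+\sigma\}$. On this contour $\operatorname{Re}(k^2-1)\le-c\sigma|k|^2$, and

$$
p(t)=\frac1{\pi i}\int_{\Gamma_\sigma}e^{(k^2-1)t}\varphi_k\,k\,dk,\qquad S(t)=\frac1{\pi i}\int_{\Gamma_\sigma}e^{(k^2-1)t}R_k\,k\,dk. \tag{2.3}
$$

Time integrals of holomorphic functions are taken pointwise in $z$.

**Lemma 2.1.** *Let $|k|\ge\frac12$ and $|\arg k|\le\frac\pi4+\delta$. Let $h\in X_i$ with $i\in\{0,1,2\}$, and assume $h(0)=0$ if $i\ge1$. Then*

$$
\|R_kh\|_{i+j}\le C|k|^{j-2}\|h\|_i\quad(j=0,1,2),\qquad \|S(t)h\|_{i+j}\le Ct^{-j/2}\|h\|_i\quad(j=1,2).
$$

*The same holds on $D'$, and $C$ does not depend on $\eta$.*

*Proof.* For any bounded holomorphic $h$, a solution of $k^2\psi-\psi''=h$ is

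$$
\psi(z)=\frac1{2k}\int_0^ze^{-k(z-\zeta)}h(\zeta)\,d\zeta+\frac1{2k}\int_z^2e^{-k(\zeta-z)}h(\zeta)\,d\zeta .
$$

Along straight segments, both exponentials are bounded by $e^{-c|k||z-\zeta|}$. Hence $|\psi^{(j)}|\le C|k|^{j-2}\sup|h|$ for $j\le2$. Adding multiples of $e^{-kz}$ and $e^{-k(2-z)}$ imposes Dirichlet conditions, or Neumann conditions, at $0$ and $2$. This preserves the bounds, since $|1-e^{-4k}|\ge c$.

The Dirichlet case gives $i=0$. If $h(0)=0$, then $(R_kh)''$ vanishes at $0$ and $2$. Thus $(R_kh)'$ solves the Neumann problem with source $h'$, and $(R_kh)''=R_k(h'')$. This gives $i=1,2$. The bounds for $S$ follow from (2.3) with $\sigma=\delta$. ∎

From now on, let $q=2/(1-\delta)$, with conjugate exponent $q'<2$.

**Lemma 2.2.** *There is $\eta\in(0,\delta]$ such that $\sup_t\|v(t)\|_0'\le C$ for all $u\in\mathcal U_0$. For $u\in\mathcal U_1$, the function $t\mapsto\|v(t)\|_1'$ has norm at most $C$ in $L^{q'}(0,T)$. Moreover, $u\mapsto v$ is bounded and holomorphic, in the norm $\sup_t\|\cdot\|_0'$, on a small ball of complex bounded inputs.*

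*Proof.* The method of images gives

$$
p(z,t)=e^{-t}\sum_{j\ge0}(-1)^j\big(P(2j+z,t)+P(2j+2-z,t)\big),\qquad P(z,t)=\frac{z\,e^{-z^2/4t}}{\sqrt{4\pi t^3}}.
$$

For $|\arg z|\le\frac\pi4-2\delta$ we have $\operatorname{Re}z^2\ge c|z|^2$, and so $\int_0^\infty e^{-t}|P(z,t)|\,dt\le Ce^{-c|z|}$. Thus $\|p*u\|_0'\le C_1$, independently of $\eta$.

Let $C_2$ bound $h=v-p*u$ on the real interval. Suppose that $h$ has been extended up to time $t_0$ with $\|h\|_0'\le C_2+3$. For $t_0\le t\le t_0+\tau$, set

$$
h_0(t)=\int_0^{t_0}S(t-s)g(v(s))\,ds.
$$

On the real interval, $|h_0|\le C_2+C\tau$. By Lemma 2.1, $|\partial_zh_0|\le C$ on $D'$. Hence $\|h_0\|_0'\le C_2+2$ if $\tau$ and $\eta$ are small. For small $\tau$, the map

$$
h\mapsto h_0+\int_{t_0}^tS(t-s)\,g(p*u+h)(s)\,ds
$$

is then a contraction of the ball of radius $C_2+3$. By uniqueness, its fixed point extends the real solution. Since $\tau$ and $\eta$ do not depend on $t_0$, the first claim follows.

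The linear step response is $\varphi_1-S(t)\varphi_1$. Therefore

$$
\|v(t)\|_1'\le C+C\int_{[0,t)}(t-s)^{-1/2}|du|(s),
$$

which proves the second claim. The third follows from the implicit function theorem, since the linearization of (2.2) is a Volterra equation with an integrable kernel. ∎

### 2.2. The output and the adjoint state

We replace point evaluation by a smooth functional, using a localized Dirichlet kernel as in [18]:

$$
K(x)=w(x)^{2\nu}\,\frac{\sin\nu\pi(1-x)}{\sin\frac\pi2(1-x)},\qquad \nu=\lceil C_0\sqrt r\,\rceil. \tag{2.4}
$$

**Lemma 2.3.** *There is $C_0=C_0(f,R,T)$ such that $|y(t)-(v(t),K)|\le Ce^{-20\sqrt r}$ for all $u\in\mathcal U_0$ and for all sufficiently small complex inputs.*

*Proof.* Apply Lemma 2.2 with $\delta=1/20$. By symmetry,

$$
(v,K)=\frac1{2i}\,\mathrm{p.v.}\!\int_{-1}^1\frac{v(1-s)}{\sin(\pi s/2)}\Big(\frac{1+e^{i\pi s}}2\Big)^{2\nu}ds.
$$

Move the path to a fixed arc from $-1$ to $1$ in the upper half of $1-D'$. The pole contributes $v(1)$. On the arc, $|1+e^{i\pi s}|/2$ is bounded by a constant smaller than one. ∎

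The kernel has the form $K=\sum_{j\le2\nu}K_j\sin\lambda_jx$ with $\sum|K_j|\le2\nu$. Since $\eta\le\delta$, it follows that $\sup_t\|S(t)K\|_3\lesssim1$.

**Lemma 2.4.** *Let $\sup_t\|Q(t)\|_0'\le C$, let $t_*\le T$, and define the adjoint state by*

$$
z(t)=S(t_*-t)K+\int_t^{t_*}S(s-t)\,Q(s)z(s)\,ds.
$$

*Then $z$ vanishes at $x=0$, and*

$$
\|z(t)\|_2\lesssim1,\qquad\|Qz(t)\|_1\lesssim1,\qquad \|Qz(t)\|_2\lesssim1+\|Q(t)\|_1'.
$$

*Furthermore, $z_{xx}(t)=\psi_1+\psi_2$ with $\|\psi_1\|_1\lesssim1$ and $\|\psi_2\|_0\lesssim e^{-r}$.*

*Proof.* For $z$ vanishing at $0$, (2.1) gives

$$
\|Qz\|_1\le C\|z\|_1,\qquad \|Qz\|_2\le C\|z\|_2+C\|Q\|_1'\|z\|_1.
$$

By Lemma 2.1, the Neumann series for $z$ converges in $X_2$, with the stated bounds. For the last claim, split the integral at $s=t+e^{-2r}$. Use $\|S(\tau)h\|_2\le C\tau^{-1/2}\|h\|_1$ on the short part and $\|S(\tau)h\|_3\le C\tau^{-1}\|h\|_1$ on the rest. ∎

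### 2.3. Exponential sums

We need two published results. First, let $h$ be the impulse response of a stable, strictly proper rational function $F$ of degree $n$. Its Hankel singular values are at most $\|F\|_{H^\infty}$. Their squares sum to $\int_0^\infty x|h|^2dx$, and twice their sum bounds $\|h\|_{L^1}$, see [10]. Thus

$$
\int_0^\infty x|h|^2dx\le n\|F\|_{H^\infty}^2,\qquad\int_0^\infty|h|\,dx\le2n\|F\|_{H^\infty}. \tag{2.5}
$$

Second, every linear combination $h$ of $n$ exponentials $e^{a_jx}$ with real $a_j$ satisfies Erdélyi's inequality [7]:

$$
\|h\|_{L^\infty(0,1)}\le C\Big(n^2+\sum|a_j|\Big)\|h\|_{L^1(0,1)}. \tag{2.6}
$$

Finally, for $0\le\phi<\pi/2$ we put

$$
\gamma_\phi(\tau)=\log\left|\frac{e^{\tau+i\phi}+1}{e^{\tau+i\phi}-1}\right|=\frac12\log\frac{\cosh\tau+\cos\phi}{\cosh\tau-\cos\phi}.
$$

This function is positive, decreases in $|\tau|$ and in $\phi$, and is $O(e^{-|\tau|})$ at infinity. Differentiation with respect to $\phi$ shows that

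$$
\int_{\mathbb R}\gamma_\phi\,d\tau=\pi\Big(\frac\pi2-\phi\Big). \tag{2.7}
$$

## 3. Construction of the Reduced-Order Systems

### 3.1. The projection

The trial space is the interpolation space of the linear kernel, as in [3]. The test space is obtained from it by multiplication with $w$. Most of the interpolation points follow the tapered exponential clustering known from rational approximation [19]. The remaining ones play the role of the polynomial term in [14].

**Algorithm 3.1** (MOR for (1.1) with inputs in $\mathcal U_\alpha$).

*Input:* $f$, $\alpha\in\{0,1\}$, the order $r$, and the constant $C_0$ of Lemma 2.3.

*Output:* A system (1.3) of order at most $r$.

1. Set $M=\lceil r^{3/4}\rceil$ and $r_1=r-M$. Form the list consisting of $1,3,\dots,2M-1$ and
$$
k_j=\exp\frac{\pi(\sqrt{r_1}-\sqrt j)}{\sqrt{2(1+\alpha)}},\qquad j=0,\dots,r_1-1.
$$
2. Let $V$ be the span of $\cosh k(1-x)$ for $k$ in this list. Choose a basis $\chi_i$ of $V$ and put $z_i=w\chi_i$.
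3. With $K$ from (2.4), set
$$
\begin{gathered}
\hat E_{ij}=(z_i,\chi_j),\qquad\hat A_{ij}=(z_i''+f_1z_i,\chi_j),\qquad \hat B_i=z_i'(0),\\
\hat C_j=(K,\chi_j),\qquad(\hat H_\xi)_{i,j_1\dots j_\xi}=f_\xi\,(z_i,\chi_{j_1}\cdots\chi_{j_\xi}).
\end{gathered}
$$

In terms of $\hat v=\sum\hat x_j\chi_j$, the reduced-order system reads

$$
(\hat v_t,\chi)_w+\mathfrak a(\hat v,\chi)=(f(\hat v),\chi)_w+\tfrac\pi2u\chi(0)\quad\text{for all }\chi\in V,\qquad\hat y=(\hat v,K), \tag{3.1}
$$

where $\mathfrak a(h,\chi)=(h',(w\chi)')+\frac\pi2h(0)\chi(0)$. We also write $\mathfrak a_k=\mathfrak a+k^2(\cdot,\cdot)_w$.

**Theorem 3.2.** *Assume (1.2). The linear input-to-state transfer function of (3.1) interpolates that of (1.1) at $k^2+f_1$ for every $k$ in the list. For every bounded input, $\hat v$ exists for all $t\ge0$, and $\|\hat v(t)\|_w$ is bounded independently of $t$ and $r$.*

*Proof.* Integration by parts gives

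$$
\operatorname{Re}\mathfrak a(\chi,\bar\chi)=\|\chi'\|_w^2+\tfrac{\pi^2}8\|\chi\|_w^2+\tfrac\pi4|\chi(0)|^2 \tag{3.2}
$$

and

$$
\mathfrak a_k(\varphi_k,\chi)=\tfrac\pi2\chi(0),\qquad\mathfrak a_k(R_kh,\chi)=(h,\chi)_w. \tag{3.3}
$$

For $k$ in the list, $\varphi_k$ lies in $V$. By (3.2), it is the only solution in $V$ of the first equation in (3.3), which proves the interpolation property.

Next, test (3.1) with $\hat v$ and use $vf(v)\le C-v^2$. This gives $\frac12\frac d{dt}\|\hat v\|_w^2\le C+\frac\pi4u^2-\|\hat v\|_w^2$. ∎

### 3.2. Approximation properties of the trial space

We complexify $V$ when needed and define

$$
\varepsilon=e^{-\pi\sqrt{(1+\alpha)r/2}},\qquad\omega(k)=\min(1,\varepsilon|k|^{1+\alpha}),
$$

$$
|||h|||_k=\|h'\|_w+|k|\,\|h\|_w+\|h\|_{L^\infty(0,1)}+\|h'\|_{L^1(0,1)}.
$$

Let $\operatorname{dist}_k$ denote the distance to $V$ in this norm, and let $e_\kappa(x)=e^{-\kappa x}+e^{-\kappa(2-x)}$.

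**Lemma 3.3.**

(a) *If $\psi$ is symmetric, holomorphic and bounded by one on a fixed neighborhood of $[0,2]$, then $\operatorname{dist}_k\psi\le C|k|e^{-cM}$ for $|k|\ge\frac12$.*

(b) *If $|\kappa|\ge\frac12$ and $|\arg\kappa|\le\frac\pi4+4\delta$, then $\operatorname{dist}_\kappa e_\kappa\lesssim\omega(\kappa)$.*

(c) *If $\psi\in X_{\alpha+1}$ and $|k|\ge\frac12$, then $\operatorname{dist}_k\psi\lesssim\varepsilon\,(|k|\,\|\psi\|_\alpha+\|\psi\|_{\alpha+1})$.*

(d) *If $\alpha=1$ and $\psi\in X_1$, then $\inf_{\chi\in V}\|\psi-\chi\|_w\lesssim e^{-\pi\sqrt r}\|\psi\|_1$.*

*Proof.* (a) The even function $\psi(1-s)/\cosh s$ is a holomorphic function of $\cosh^2s$ near $[1,\cosh^21]$. Polynomials $P$ of degree less than $M$ approximate it, together with its derivative, with error $Ce^{-cM}$. Moreover, $\cosh s\,P(\cosh^2s)$ is a combination of $\cosh s,\cosh3s,\dots,\cosh(2M-1)s$.

(b) Let $B(s)=\prod_{j<r_1}(s-k_j)/(s+k_j)$. We may assume that $\kappa$ is none of the $k_j$. The function

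$$
F(s)=\frac{B(\kappa)B(s)}{s+\kappa}
$$

has residue one at $-\kappa$. Its impulse response $\rho$ therefore differs from $e^{-\kappa x}$ by a combination of the $e^{-k_jx}$. The derivative $\rho'$ has transform $sF(s)-B(\kappa)$. Both this transform and $\kappa F$ are bounded by $C|B(\kappa)|$ on the imaginary axis. Applying (2.5) and passing to $\rho(x)+\rho(2-x)$, we obtain

$$
\operatorname{dist}_\kappa e_\kappa\le Cr|B(\kappa)|.
$$

Put $L=\pi\sqrt{(1+\alpha)r_1/2}$, so that $e^{-L}\lesssim\varepsilon$. Put also $\phi=\frac\pi4+4\delta$ and $t=\log|\kappa|$. If $j$ is regarded as a continuous variable, the points $\tau=\log k_j$ have density $\frac4{\pi^2}(L-(1+\alpha)\tau)$ on $[0,L/(1+\alpha)]$. Replacing the sum below by an integral costs at most the total variation of $\gamma_\phi$. For $0\le t\le L/(1+\alpha)$, (2.7) then gives

$$
-\log|B(\kappa)|\ge\sum_j\gamma_\phi(t-\log k_j)\ge\Big(1-\frac{16\delta}\pi\Big)\big(L-(1+\alpha)t\big)-CLe^{-t}-C.
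$$

Here we have extended the linear density to $\mathbb R$. The part added on the right is negative, and the part added on the left contributes at most $CLe^{-t}$.

This proves (b) as soon as $Ce^{-t}\le\delta$. For smaller $t$ we use (a), and for $t>L/(1+\alpha)$ we use $|B|\le1$.

(c) Subtract $\psi(0)$ from $\psi$ and, if $\alpha=1$, also $\psi'(0)z(2-z)/2$. The remainder $\psi_0$ satisfies

$$
|\psi_0(z)|\le C\min\big(\|\psi\|_\alpha|z|^\alpha,\ \|\psi\|_{\alpha+1}|z|^{\alpha+1}\big).
$$

Write $\psi_0$ as its Cauchy integral over $\partial D$. On the two sides $\arg\zeta=\pm(\frac\pi4-3\delta)$, insert

$$
\frac1{x-\zeta}=\int_0^{\infty e^{\pm i\phi}}e^{-\kappa(x-\zeta)}d\kappa,
$$

where $\operatorname{Re}\kappa\zeta=-|\kappa\zeta|\sin\delta$. The two sides that meet at $2$ give the mirror images. We obtain

$$
\psi=\psi_{\rm reg}+\sum_\pm\int_{\frac12e^{\pm i\phi}}^{\infty e^{\pm i\phi}}A_\pm(\kappa)\,e_\kappa\,d\kappa,\qquad |A_\pm(\kappa)|\le C\min\Big(\frac{\|\psi\|_\alpha}{|\kappa|^{\alpha+1}},\frac{\|\psi\|_{\alpha+1}}{|\kappa|^{\alpha+2}}\Big).
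$$

The function $\psi_{\rm reg}$ collects the subtracted polynomial, the horizontal sides and the range $|\kappa|\le\frac12$. It is bounded by $C\|\psi\|_\alpha$ near $[0,2]$ and is covered by (a).

Now replace each $e_\kappa$ by its approximant from (b). Since $|||\cdot|||_k\le(1+|k/\kappa|)\,|||\cdot|||_\kappa$, the error is

$$
\lesssim\big(|k|\,\|\psi\|_\alpha+\|\psi\|_{\alpha+1}\big)\int_{1/2}^\infty\omega(s)s^{-\alpha-2}\,ds,
$$

and the integral is $\lesssim\varepsilon$.

(d) Repeat the proof of (c), subtracting only $\psi(0)$. Then $|A_\pm|\le C\|\psi\|_1|\kappa|^{-2}$, and $e_\kappa$ is approximated in $\|\cdot\|_w$ with error $\lesssim\omega(\kappa)/|\kappa|$. ∎

## 4. Convergence of the Reduced-Order Systems

In this section, we show that the weighted state error is of size $\varepsilon$ and that the output error is of size $\varepsilon^2$. The second estimate is a duality argument of Aubin–Nitsche type.

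### 4.1. Estimates in the frequency domain

Let $\hat\varphi_k$ and $\hat R_kh$ be the solutions in $V$ of the equations (3.3), tested with $\chi\in V$. We introduce the weak norm

$$
\|h\|_-=\sup\{|(h,G)|:\ G\in X_{\alpha+1},\ G(0)=0,\ \|G\|_{\alpha+1}\le1\}.
$$

**Lemma 4.1.** *Let $r$ be large, $|k|\ge\frac12$ and $|\arg k|\le\frac\pi4+\frac1r$. Then $\hat\varphi_k$ and $\hat R_k$ exist. The errors $\rho_k=\varphi_k-\hat\varphi_k$ and $\rho_k^h=(R_k-\hat R_k)h$ satisfy*

$$
\|\rho_k\|_w+\varepsilon^{-1}\|\rho_k\|_-\lesssim\frac{\omega(k)}{|k|},\qquad\|\rho_k^h\|_w+\varepsilon^{-1}\|\rho^h_k\|_-\lesssim\frac{\varepsilon\|h\|_0}{|k|}\quad(h\in X_0). \tag{4.1}
$$

*For every bounded function $h$ on $(0,1)$,*

$$
\|\rho_k^h\|_-\lesssim\frac{\varepsilon\|h\|_w}{|k|^2},\qquad|(\rho_k^h,K)|\lesssim\frac{\varepsilon^2\|h\|_w}{|k|^2},\qquad|(\rho_k,K)|\lesssim\frac{\varepsilon^2}{|k|}, \tag{4.2}
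$$

$$
\|\hat\varphi_k\|_\infty\lesssim\min\Big(1,\frac1{\varepsilon|k|}\Big),\qquad\|\hat R_kh\|_\infty\lesssim\frac{\|h\|_w}{|k|}. \tag{4.3}
$$

*Proof.* Let $h$ be $\chi$ or $\chi'$ for some $\chi\in V$. Since $w(x)\ge x$, we have, for $0<x_*<1$,

$$
\|h\|_{L^1}\le x_*\|h\|_\infty+\sqrt{\log(1/x_*)}\,\|h\|_w.
$$

The factor in (2.6) is at most $Cr^2/\varepsilon$. Choosing $x_*=c\varepsilon/r^2$, we obtain

$$
\|\chi'\|_{L^1}\le Cr^{1/4}\|\chi'\|_w,\qquad\|\chi\|_\infty\lesssim\varepsilon^{-1}\|\chi\|_w\qquad(\chi\in V). \tag{4.4}
$$

Together with (3.2), this gives $|\operatorname{Im}\mathfrak a(\chi,\bar\chi)|\le C\sqrt r\operatorname{Re}\mathfrak a(\chi,\bar\chi)$. The angle between $\mathfrak a(\chi,\bar\chi)$ and $k^2$ is therefore at most $\pi-c/\sqrt r$, so that

$$
|\mathfrak a_k(\chi,\bar\chi)|\ge cr^{-1}|||\chi|||_k^2\qquad(\chi\in V).
$$

This proves existence and, with (4.4), the bounds (4.3). Moreover, $|\mathfrak a_k(h_1,h_2)|\le C|||h_1|||_k|||h_2|||_k$ for all $h_1,h_2$. Hence Céa's lemma holds with a factor $Cr$, both for $\mathfrak a_k$ and for its transpose. Lemmas 2.1 and 3.3 give

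$$
|||\rho_k|||_k\lesssim\omega(k),\qquad|||\rho_k^h|||_k\lesssim\varepsilon|k|^{\alpha-1}\|h\|_0\lesssim\varepsilon\|h\|_0. \tag{4.5}
$$

Next, let $G$ be as in the definition of $\|\cdot\|_-$, and put $\zeta=(R_kG)/w$. Integration by parts shows that $\mathfrak a_k(h,\zeta)=(h,G)$, where the boundary terms cancel because $w'(0)=\pi/2$. Let $\hat\zeta\in V$ solve the same equation for all $h\in V$. By (2.1) and Lemma 2.1,

$$
|k|\,\|\zeta\|_\alpha+\|\zeta\|_{\alpha+1}\le C/|k|,
$$

and so $|||\zeta-\hat\zeta|||_k\lesssim\varepsilon/|k|$.

For $G=K$, the function $\zeta=\sum_jK_j(k^2+\lambda_j^2)^{-1}\sin(\lambda_jx)/w$ is entire and is bounded by $e^{C\sqrt r}|k|^{-2}$ near $[0,2]$. Since $M\ge r^{3/4}$, Lemma 3.3(a) gives $|||\zeta-\hat\zeta|||_k\lesssim\varepsilon^2/|k|$ in this case.

The estimates (4.1) and (4.2) now follow from (4.5) and two identities. The first is $(\rho,G)=\mathfrak a_k(\rho,\zeta-\hat\zeta)$, valid for both errors in (4.5). The second is $(\rho_k^h,G)=(h,\zeta-\hat\zeta)_w$. ∎

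### 4.2. The output error

**Theorem 4.2.** *Assume (1.2), and let $R,T>0$ and $\alpha\in\{0,1\}$. The system produced by Algorithm 3.1 satisfies*

$$
\sup_{u\in\mathcal U_\alpha}\ \sup_{t\le T}|y(t)-\hat y(t)|\le\exp\Big(-\big(\pi\sqrt{2(1+\alpha)}-o(1)\big)\sqrt r\Big).
$$

*Proof.* Since $\delta$ is arbitrary, it suffices to show that $|y-\hat y|\lesssim\varepsilon^2$. Define $\hat p$ and $\hat S$ by (2.3) on $\Gamma=\Gamma_{1/r}$, using $\hat\varphi_k$ and $\hat R_k$. Then $\hat v=\hat p*u+\hat S*g(\hat v)$. A kernel $F(t)$ with transform $F_k$ satisfies, in any of our norms,

$$
\int_0^\infty\|F(t)\|\,dt\lesssim\int_\Gamma\|F_k\|\frac{|dk|}{|k|},\qquad\Big\|\int_t^\infty\|F(s)\|\,ds\Big\|_{L^q_t}\lesssim\int_\Gamma|k|^{\delta-1}\|F_k\|\frac{|dk|}{|k|}. \tag{4.6}
$$

*Step 1: the linear error.* Let $\tilde v=\hat p*u+\hat S*g(v)$. We claim that

$$
\big\|\,\|v-\tilde v\|_w+\varepsilon^{-1}\|v-\tilde v\|_-\big\|_{L^q(0,T)}\lesssim\varepsilon,\qquad\|\tilde v\|_\infty\lesssim1. \tag{4.7}
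$$

The second bound follows from (4.3) and (4.6). For the first, write $v-\tilde v=(p-\hat p)*u+(S-\hat S)*g(v)$. Lemma 2.2, (4.1) and the first part of (4.6) bound the second term. They also bound the first term if $\alpha=0$.

If $\alpha=1$, we write $u$ as a superposition of steps of total mass at most $R$. Interpolation at $k=1$ gives $\int_0^\infty(p-\hat p)\,dt=0$, so the error of the step response is $-\int_t^\infty(p-\hat p)\,ds$. The second part of (4.6) applies, and $\int_\Gamma|k|^{\delta-3}\omega(k)\,|dk|\lesssim\varepsilon$.

*Step 2: the state error.* The function $\vartheta=\hat v-\tilde v\in V$ starts from zero and satisfies

$$
(\vartheta_t,\chi)_w+\mathfrak a(\vartheta,\chi)=(f(\hat v)-f(\tilde v),\chi)_w+(g(\tilde v)-g(v),\chi)_w.
$$

Since $g$ is a polynomial, $\|g(\tilde v)-g(v)\|_w\lesssim\|\tilde v-v\|_w$. We test with $\vartheta$ and use (3.2), $f'\le\mu$ and Gronwall's inequality. This gives $\sup_t\|\vartheta\|_w\lesssim\varepsilon$, and then $\|\vartheta\|_\infty\lesssim1$ by (4.4). For $e=v-\hat v$ and $h=g(v)-g(\hat v)$, we conclude that

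$$
\|\hat v\|_\infty\lesssim1,\qquad\big\|\,\|e\|_w+\|h\|_w\big\|_{L^q(0,T)}\lesssim\varepsilon. \tag{4.8}
$$

*Step 3: duality.* We have $e=e_1+S*h$, where

$$
e_1=(p-\hat p)*u+(S-\hat S)*g(\hat v)=(v-\tilde v)-(S-\hat S)*h.
$$

By (4.2) and (4.6), the first expression gives $\sup_t|(e_1,K)|\lesssim\varepsilon^2$. With (4.7) and (4.8), the second shows that $\|e_1\|_-$ has norm $\lesssim\varepsilon^2$ in $L^q(0,T)$.

Put $Q=g'(v)$. Then $h=Qe+e_2$ with $|e_2|\lesssim e^2$. Let $z$ be the adjoint state of Lemma 2.4. Since $S$ is symmetric,

$$
(e(t_*),K)=(e_1(t_*),K)+\int_0^{t_*}(e_1,Qz)\,dt+\int_0^{t_*}(e_2,z)\,dt.
$$

By Lemmas 2.2 and 2.4, $\|Qz\|_{\alpha+1}$ has norm $\lesssim1$ in $L^{q'}$. Hence the first integral is $\lesssim\varepsilon^2$. Since $|z|\lesssim w$, the second is $\lesssim\int\|e\|_w^2\,dt\lesssim\varepsilon^2$. Lemma 2.3 completes the proof. ∎

**Remark 4.3** (parametric systems). The constants depend on $f$ only through $d$, a bound on the coefficients, and an upper bound on $f'$. The reduced matrices are affine in the coefficients $f_\xi$. Hence a single projection gives the bound of Theorem 4.2 uniformly for the parametric example $f(v)=v(\mathbf p-v^2)$, $\mathbf p\in[0.25,2]$, of [3].

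## 5. Optimality Among All Models

We now prove the matching lower bound. As in the theory of nonlinear widths [6], the Borsuk–Ulam theorem produces two past inputs that a given model cannot distinguish. The difficulty is that the relevant output difference is exponentially small and could be cancelled by higher Volterra terms. We exclude this by factoring the input-output map through the state.

Throughout this section, $N$ is a large integer, and both $\lesssim$ and $K$ are taken with $N$ in place of $r$. We write $\sigma_n$ for the $n$th singular value and put $J=\lceil N^{1/3}\rceil$.

### 5.1. The Hankel form of the leading nonlinear kernel

For even $n\le2N$, consider the $n$ points

$$
N^3\exp\Big(\tau_j\pm i\big(\tfrac\pi4-\delta\big)\Big),\qquad\tau_j=\tfrac\pi2\big(\sqrt n-\sqrt{2j}\big),\quad j=1,\dots,n/2.
$$

Let $(\kappa_l)$ be the concatenation of these families. Let $\mathcal C$ be the real Euclidean space of coefficient vectors $\mathbf c=(c_l)$ that take conjugate values at conjugate points of each family. Then $\dim\mathcal C\le CN^2$. We define the real functions

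$$
u_{\mathbf c}(\tau)=\sum_lc_le^{-\kappa_l^2\tau}\quad(\tau\ge0),\qquad G_{\mathbf c}(\lambda)=\sum_l\frac{c_l}{\lambda^2+\kappa_l^2},
$$

and note that $\operatorname{Var}(u_{\mathbf c})\le CN|\mathbf c|$.

**Lemma 5.1.** *If $\mathbf c$ is supported on the family with $n$ points, then*

$$
\sum_{j>J}\lambda_j^{-1}G_{\mathbf c}(\lambda_j)^2\gtrsim e^{-2\pi\sqrt n}|\mathbf c|^2.
$$

*Proof.* Let $\|G\|$ be the supremum of $|G_{\mathbf c}|$ on $\mathbb R$. Let $B(\kappa)=\prod_l(\kappa-\kappa_l)/(\kappa+\bar\kappa_l)$, where the product runs over the family. The function $G_{\mathbf c}(i\kappa)B(\kappa)$ is holomorphic in the right half-plane, and so

$$
|G_{\mathbf c}(i\kappa)B(\kappa)|\le\|G\|\qquad(\operatorname{Re}\kappa\ge0). \tag{5.1}
$$

In particular, $|c_l|\le4|\kappa_l|^2\|G\|/|B_l(\kappa_l)|$, where $B_l$ omits the $l$th factor.

Suppose that $\kappa_l$ belongs to the index $i$. Its conjugate contributes $O(1)$ to $-\log|B_l(\kappa_l)|$. The pair with index $j\ne i$ contributes $(\gamma_0+\gamma_{\pi/2-2\delta})(\tau_i-\tau_j)$. By monotonicity, the sum of these terms is at most the corresponding integral over $j$. The $\tau_j$ have density $\frac2{\pi^2}(\pi\sqrt n-2\tau)$, so (2.7) gives

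$$
-\log|B_l(\kappa_l)|\le\Big(1+\frac{4\delta}\pi\Big)(\pi\sqrt n-2\tau_i)+C.
$$

Since $|\kappa_l|^2=N^6e^{2\tau_i}$, we obtain $|\mathbf c|\lesssim e^{\pi\sqrt n}\|G\|$.

Let $\lambda_*\ge0$ be a point at which $\|G\|$ is attained, and put $\ell=\lambda_*+N^3$. All poles of $G_{\mathbf c}$ are at distance at least $c\ell$ from $\lambda_*$. On a disc of radius $c\ell/n$ about $\lambda_*$, each factor of $1/B$ in (5.1) is at most $1+C/n$, and hence $|G_{\mathbf c}|\le C\|G\|$ there. By Cauchy's estimate, $|G_{\mathbf c}|\ge\|G\|/2$ on $[\lambda_*,\lambda_*+c\ell/n]$, with a smaller $c$. This interval contains at least $c\ell/n$ points $\lambda_j$ with $j>J$, all of them at most $2\ell$. The sum is therefore at least $c\|G\|^2/n$. ∎

Let $m\ge2$ be the smallest index with $f_m\ne0$. Put $\beta=(m-1)f_1$, $t_1=T/3$ and $\tau=t-t_1$. Choose Gevrey functions $Y,Z$ of order $3/2$ such that $Y=0$ near $0$, $Y=1$ on $[t_1,T]$, $Z=1$ on $[t_1,2t_1]$, and $Z=0$ near $T$. As in [15], the series

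$$
v_0=\sum_{j\ge0}Y^{(j)}(t)\frac{(1-x)^{2j}}{(2j)!},\qquad z_0=\sum_{j\ge0}(-1)^jZ^{(j)}(t)\frac{x^{2j+1}}{(2j+1)!}
$$

are smooth solutions of the forward and the backward heat equation, respectively. They satisfy $v_0=1$ on $[t_1,T]$ and $z_0=x$ on $[t_1,2t_1]$.

For $b\in\mathbb R$ and $\mathbf c,\mathbf c'\in\mathcal C$, we apply the input

$$
u(t)=e^{f_1\tau}\Big(b\,v_0(0,t)+u_{\mathbf c}(-\tau)\mathbf 1_{\tau<0}+e^{-\beta\tau}u_{\mathbf c'}(\tau)\mathbf 1_{\tau\ge0}\Big). \tag{5.2}
$$

Its three terms are a background, a past input and a future input. It belongs to $\mathcal U_1$ if $|b|,|\mathbf c|,|\mathbf c'|\le c/N$. We compare the outputs for two opposite past inputs through

$$
\Delta(b,\mathbf c,\mathbf c')=\int_{t_1}^Te^{-f_1\tau}\partial_xz_0(1,t)\,\big(y(t;b,\mathbf c,\mathbf c')-y(t;b,-\mathbf c,\mathbf c')\big)\,dt. \tag{5.3}
$$

By Lemma 2.2, $\Delta$ is holomorphic on a complex ball of radius $c/N$. Let $b^{m-2}\mathbf c^TH\mathbf c'$ be the term of its Taylor series that has degree $m-2$ in $b$ and is bilinear in $\mathbf c,\mathbf c'$.

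**Lemma 5.2.** *We have $\sigma_n(H)\gtrsim e^{-2\pi\sqrt n}$ for all $n\le N$.*

*Proof.* The linear response to (5.2) is $e^{f_1\tau}(bv_0+v_-+v_+)$, where $v_-$ and $v_+$ solve the heat equation with the past and the future input. The term of degree $m$ in the state is driven by $f_m$ times the $m$th power of this response. Testing its equation with $e^{-f_1\tau}z_0$ on $[t_1,T]$ gives

$$
\mathbf c^TH\mathbf c'=2m(m-1)f_m\int_{t_1}^T\!\!\int_0^1e^{\beta\tau}z_0\,v_-v_+\,dx\,dt.
$$

The boundary term at $t_1$ does not appear, because it does not depend on $\mathbf c'$.

For $\tau\ge0$, up to an error $O(e^{-N}|\mathbf c|)$ caused by the finite past,

$$
v_-=\sum_j2\lambda_jG_{\mathbf c}(\lambda_j)e^{-\lambda_j^2\tau}\sin\lambda_jx.
$$

The modes $j\le J$ contribute a matrix of rank at most $J$. For the other modes, we may replace $z_0$ by $x$ and integrate over all $\tau>0$, at a cost of $O(e^{-cJ^2})$. With $\tilde\lambda_j=(\lambda_j^2-\beta)^{1/2}$, we have

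$$
\int_0^\infty e^{-\tilde\lambda_j^2\tau}v_+\,d\tau=G_{\mathbf c'}(\lambda_j)\,\varphi_{\tilde\lambda_j}.
$$

Apart from the factor $2m(m-1)f_m$, these modes thus give the form $\sum_{j>J}h_jG_{\mathbf c}(\lambda_j)G_{\mathbf c'}(\lambda_j)$, where

$$
h_j=2\lambda_j\int_0^1x\sin(\lambda_jx)\,\varphi_{\tilde\lambda_j}\,dx=\frac{4\lambda_j^2\tilde\lambda_j}{(\lambda_j^2+\tilde\lambda_j^2)^2}+O(e^{-c\lambda_j})=\frac{1+o(1)}{\lambda_j}.
$$

This form is positive semidefinite. By Lemma 5.1 and the minimax principle, its $n$th eigenvalue is $\gtrsim e^{-2\pi\sqrt n}$ for $n\le2N$. The perturbation of rank $J$ shifts the index by at most $J$. The claim follows, since $\sqrt J=o(\sqrt N)$ and $J^2/\sqrt N\to\infty$. ∎

### 5.2. The lower bound

**Theorem 5.3.** *Assume (1.2), and let $R,T>0$. Then $E_r(\mathcal U_1)\ge e^{-(2\pi+o(1))\sqrt r}$.*

*Proof.* Let $\delta$ be small, and put

$$
\theta=\delta^{1/4},\qquad N=\lceil r/(1-5\theta)\rceil,\qquad N'=\lceil(1+\theta)N\rceil.
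$$

*Step 1: factorization through the state.* Let $v^\pm$ be the solutions for $(b,\pm\mathbf c,\mathbf c')$. After time $t_1$, their difference solves a linear equation with homogeneous boundary conditions and the potential $Q=\int_0^1g'(v^-+s(v^+-v^-))\,ds$. By Lemma 2.3,

$$
\Delta=\big(v^+(t_1)-v^-(t_1),\,z\big)+O(e^{-20\sqrt N}).
$$

Here $z$ is the adjoint state of Lemma 2.4 at time $t_1$, integrated over $t_*$ with the weight in (5.3).

Define $\Phi$ by $\Phi''=v^+(t_1)-v^-(t_1)$ and $\Phi(0)=\Phi'(1)=0$. Two integrations by parts turn the pairing into $(\Phi/w,z'')_w$. By (2.1), $\|\Phi/w\|_1\le C$. By Lemma 2.4, $z''$ has norm $\lesssim1$ in $X_1$, up to a term of size $\lesssim e^{-N}$ in $X_0$.

Let $\mathcal K$ be the set of functions in the unit ball of $X_1$ that are real on $(0,1)$. By Lemma 3.3(d), for each $n\le N'$ there is an $n$-dimensional space that approximates $\mathcal K$ in $\|\cdot\|_w$ with error $\lesssim e^{-\pi\sqrt n}$. Let $\Pi$ be the orthogonal projection onto the space for $n=N'$.

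By John's theorem, the closure of $\Pi\mathcal K$ lies between an ellipsoid and its multiple by $\sqrt{N'}$. The $n$th semiaxis of either ellipsoid is therefore $\lesssim e^{-\pi\sqrt n}$. Let $\psi_1,\dots,\psi_{N'}$ be the orthonormal directions of the axes, and set

$$
\mathbf x_n=e^{\pi\sqrt n}(\Phi/w,\psi_n)_w,\qquad\mathbf z_n=e^{\pi\sqrt n}(z'',\psi_n)_w,\qquad\Sigma=\operatorname{diag}\big(e^{-2\pi\sqrt n}\big)_{n\le N'}.
$$

The maps $\mathbf x(b,\mathbf c)$ and $\mathbf z(b,\mathbf c,\mathbf c')$ are holomorphic on a ball of radius $c/N$ and are real for real arguments. The map $\mathbf x$ is odd in $\mathbf c$. On this ball,

$$
|\mathbf x|+|\mathbf z|\lesssim1,\qquad|\Delta-\mathbf x^T\Sigma\mathbf z|\lesssim e^{-2\pi\sqrt{N'}}. \tag{5.4}
$$

*Step 2: both factors are well conditioned on large subspaces.* The potential satisfies $Q=1+f_1+O(\|u\|_\infty^{m-1})$. Hence $\mathbf z-\mathbf z(0)$ vanishes to order $m-1$. By Cauchy's estimates, there are matrices $\mathbf X,\mathbf Z$ of norm $\lesssim1$ such that

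$$
\begin{aligned}
|\mathbf x(b,\mathbf c)-\mathbf X\mathbf c|&\lesssim|\mathbf c|\,(|b|+|\mathbf c|),\\
|\mathbf z(b,\mathbf c,\mathbf c')-\mathbf z(b,\mathbf c,0)-b^{m-2}\mathbf Z\mathbf c'|&\lesssim|\mathbf c'|\,(|b|^{m-1}+|\mathbf c|+|\mathbf c'|).
\end{aligned}\tag{5.5}
$$

Comparing Taylor coefficients in (5.4) gives $\|H-\mathbf X^T\Sigma\mathbf Z\|\lesssim e^{-2\pi\sqrt{N'}}$. For small $\delta$, the conclusion of Lemma 5.2 thus holds for $\mathbf X^T\Sigma\mathbf Z$ as well. Horn's inequality,

$$
\prod_{n\le N}\sigma_n(\mathbf X^T\Sigma\mathbf Z)\le\prod_{n\le N}\sigma_n(\mathbf X)\,\sigma_n(\Sigma)\,\sigma_n(\mathbf Z),
$$

shows that the geometric mean of $\sigma_n(\mathbf X)\sigma_n(\mathbf Z)$ over $n\le N$ is $\gtrsim1$. Every one of these singular values is $\lesssim1$. Consequently, if $C_*$ is large enough, $\mathbf X$ and $\mathbf Z$ each have at least $(1-\sqrt\delta)N$ singular values that are not smaller than

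$$
s=e^{-C_*\sqrt{\delta N}}.
$$

Let $\mathcal C_0\subset\mathcal C$ be the corresponding right singular subspace of $\mathbf X$, and let $\mathcal Z\subset\mathbb R^{N'}$ be the corresponding left singular subspace of $\mathbf Z$.

*Step 3: two past inputs with the same reduced state.* Consider any model of order $r$, with worst-case error $E$. Fix $b=s^2$ and $a=s^{2m-2}$. On the sphere $|\mathbf c|=a$ in $\mathcal C_0$, we impose the conditions

$$
\hat x(t_1;\mathbf c)=\hat x(t_1;-\mathbf c),\qquad\mathbf x_n(b,\mathbf c)=0\quad(N<n\le N'),\qquad\Sigma\mathbf x(b,\mathbf c)\in\mathcal Z.
$$

They say that an odd continuous map vanishes. This map has at most $r+3\theta N+2$ components, which is less than $\dim\mathcal C_0$ for large $N$. By the Borsuk–Ulam theorem, a solution $\mathbf c$ exists.

Put $\mathbf h=\Sigma\mathbf x(b,\mathbf c)$. By (5.5), $|\mathbf x(b,\mathbf c)|\ge sa/2$. The second condition then gives $|\mathbf h|\ge e^{-2\pi\sqrt N}sa/2$. By the third condition, there is $\mathbf c'$ with $|\mathbf c'|\le a$ and $\mathbf Z\mathbf c'=sa\,\mathbf h/|\mathbf h|$. Using (5.5) once more, we obtain

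$$
\mathbf h^T\big(\mathbf z(b,\mathbf c,\mathbf c')-\mathbf z(b,\mathbf c,0)\big)\ge\tfrac12s^{2m-3}a|\mathbf h|\ge\tfrac14s^{6m-6}e^{-2\pi\sqrt N}.
$$

Since $\sqrt\delta/\theta\to0$ as $\delta\to0$, this dominates the remainder in (5.4) for small $\delta$ and large $N$. Therefore

$$
|\Delta(b,\mathbf c,\mathbf c')-\Delta(b,\mathbf c,0)|\ge\tfrac18s^{6m-6}e^{-2\pi\sqrt N}.
$$

On the other hand, the first condition forces the model to give the same output on $[t_1,T]$ for $\mathbf c$ and $-\mathbf c$, whatever the future input. Both values of $\Delta$ are thus at most $CE$ in modulus. We conclude that $E\ge c\,e^{-(2\pi+C_*\sqrt\delta)\sqrt N}$. Letting $\delta\to0$ proves the theorem. ∎

Since $\mathcal U_1\subset\mathcal U_0$, Theorems 4.2 and 5.3 together give (1.4).

### 5.3. Comparison with the linear equation

**Proposition 5.4.** *If $f(v)=f_1v$, then $E_r(\mathcal U_0)\le Ce^{-cr/\log r}$ for $r\ge2$.*

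*Proof.* By (2.3), the impulse response is

$$
\frac1{\pi i}\int_{\Gamma_\delta}e^{(k^2+f_1)t}\frac{k}{\cosh k}\,dk.
$$

Truncating the integral at $|k|=n$ costs $Ce^{-cn}$. Split what remains into the arc and $O(\log n)$ dyadic segments. On a neighborhood of each piece, of size proportional to its length, the integrand is holomorphic and bounded uniformly in $t\in[0,T]$. Gauss quadrature with $n$ nodes per piece therefore has error $Ce^{-cn}$. The real part of the resulting sum is the impulse response of a linear system of order $O(n\log n)$. ∎

## 6. Conclusions

In this paper, we have determined the optimal convergence rate of model reduction for the equations (1.1)–(1.2) on a finite horizon. For inputs in $\mathcal U_1$, the smallest order that reaches a tolerance $\epsilon$ is

$$
\Big(\frac1{4\pi^2}+o(1)\Big)\log^2\frac1\epsilon,
$$

whereas order $O(\log\frac1\epsilon\,\log\log\frac1\epsilon)$ suffices for the linearization. An interpolatory projection that keeps the polynomial degree attains the optimum, and the leading nonlinear kernel accounts for it. For this class of equations, the result supports two choices made in [3]: preserving the polynomial structure, and judging the order from the leading kernels.

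Several questions remain open. For inputs in $\mathcal U_0$, we have only shown that the constant lies between $1/(4\pi^2)$ and $1/(2\pi^2)$. Our results are asymptotic, assume exact arithmetic, and have not been tested numerically. They concern Algorithm 3.1, and we do not know whether the Loewner compression of [3] reaches the same rate. Finally, it would be of interest to find the corresponding constants for coupled systems such as the FitzHugh–Nagumo model.
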